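# The Growth Rate of Mean-Variance Portfolio Selection as a Function of Risk Aversion

Claude

*Autonomous unpublished manuscript*

**Summary:** In each period a Markowitz-type investor maximizes the conditional mean minus $\lambda$ times the conditional variance, without short sales. We ask which functions of $\lambda>0$ can be the resulting growth rate, when the market is stationary and ergodic with known distribution and the price relatives lie in an interval $[a,1/a]$. For any fixed number $d\ge2$ of assets, with $a$ allowed to depend on the function, the answer is exact: they are the bounded, locally Lipschitz functions $f$ with $\int\min(\lambda,1)\,|df'(\lambda)|<\infty$ and $\sup\lambda^2f'(\lambda)<\infty$. For fixed $a$ and arbitrarily many assets we characterize the uniform limits of these functions, up to a positive factor and an additive constant. For fixed $\lambda\ne1/2$ and $a\to1$ we also find the sharp asymptotic bound on how fast growth can increase as $\lambda$ moves away from $1/2$.

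*AMS 2020 subject classification:* 91G10, 90C31, 60G10

*Key words and phrases:* mean-variance investment, growth rate, risk aversion, stationary and ergodic market, inverse problem

## 1 Introduction

Mean-variance portfolio selection, introduced by Markowitz [11], leaves one number to the investor: the coefficient $\lambda$ of risk aversion. If the selection is repeated in every period and the proceeds are reinvested, then $\lambda$ determines an asymptotic growth rate $W(\lambda)$. We call $W$ the *growth curve* of the market. In a stationary and ergodic market it lies below the log-optimal growth rate of Algoet and Cover [2]. Ottucsák and Vajda [14] bounded the gap when the price relatives are bounded away from zero and infinity.

They also tabulated against $\lambda$ the wealth of kernel-based Markowitz-type experts on four pairs of NYSE stocks [14, Table 6.1]. A second order approximation predicts a single peak near $\lambda=1/2$. In the table the best values of $\lambda$ are $0.40$, $0$, $0.50$ and $0.80$, and three of the four columns have more than one peak. Sampling error may be responsible, but the table raises a question about the model itself: *which functions are growth curves?*

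The earlier results known to us concern special distributions or single examples. Hakansson [7] showed by example that mean-variance efficiency can be far from growth optimality. For fractional Kelly strategies the trade-off between growth and security was studied by MacLean, Ziemba and Blazenko [9]. Bodnar, Ivasiuk, Parolya and Schmid [4] related the log-optimal portfolio to the efficient frontier under approximate log-normality. Closest to our question is Lam [8], who studied how growth changes with risk aversion for normal returns, and how to calibrate risk aversion sequentially.

More is known about the portfolios than about their growth. They depend piecewise linearly on $1/\lambda$ by Markowitz [12], and Schmelzer and Hastie [15] identify their path with a constrained Lasso path. Regularization paths can have exponentially many pieces (Gärtner, Jaggi and Maria [6], Mairal and Yu [10]), and Ndiaye et al. [13] give grids that approximate a validation loss along them. We know of no description of all the curves that a second criterion can trace along the efficient frontier.

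We give such a description for the growth rate. The set of growth curves is an explicit convex cone, and two stocks already produce all of it. In particular, every twice continuously differentiable function on $[0,1]$ agrees on $(0,1]$ with a growth curve. If the bound on the price relatives is prescribed, the same shapes occur after multiplication by a small constant. If the bound is prescribed and the number of assets is not, three weaker regularity conditions hold uniformly, and up to a constant factor and a shift there are no others. The markets in our proofs are designed for the purpose, and we make no claim about the NYSE data.

Sections 2 and 3 contain the model and the definition of the growth curve. Section 4 treats a fixed number of assets and Section 5 an arbitrary number. Section 6 measures the departure from a single peak when price movements are small. All proofs are collected in Section 7.

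## 2 The market model

We use the model of [14]. There are $d$ assets, and the market vector $\mathbf X_n=(X_n^{(1)},\dots,X_n^{(d)})$ lists their price relatives in period $n$. A *market* is a stationary and ergodic process $\{\mathbf X_n\}_{-\infty}^{\infty}$ such that

$$a\le X_n^{(j)}\le 1/a,\qquad j=1,\dots,d,\tag{2.1}$$

for some $0<a<1$.

A portfolio is a point $\mathbf b$ of the probability simplex $\Delta_d$, and its *return* is $\langle\mathbf b,\mathbf X_n\rangle$. A strategy selects the portfolio of period $n$ as a measurable function of $\mathbf X_1^{n-1}=(\mathbf X_1,\dots,\mathbf X_{n-1})$. From unit capital it produces the wealth

$$S_n=\prod_{i=1}^n\langle\mathbf b(\mathbf X_1^{i-1}),\mathbf X_i\rangle .$$

## 3 The Markowitz-type strategy and its growth curve

### 3.1 The strategy

For $\lambda>0$ the Markowitz-type strategy of [14] chooses in period $n$ a maximizer of

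$$\mathbb E\{\langle\mathbf b,\mathbf X_n\rangle\mid\mathbf X_1^{n-1}\}-\lambda\operatorname{Var}\{\langle\mathbf b,\mathbf X_n\rangle\mid\mathbf X_1^{n-1}\},\qquad \mathbf b\in\Delta_d .$$

Let $S_{n,\lambda}$ be its wealth. We leave out $\lambda=0$, where the wealth can depend on how ties are broken.

### 3.2 The growth curve

It is convenient to use the risk tolerance $t=1/\lambda$. For a law $Q$ on $[a,1/a]^d$, let $R_t$ be the portfolio return that maximizes $t\,\mathbb E_QR-\operatorname{Var}_QR$. It is unique $Q$-almost surely by Lemma 7.2. Put

$$\mu(t)=\mathbb E_QR_t,\qquad U_t=R_t-\mu(t),\qquad v(t)=\mathbb E_QU_t^2,\qquad F_Q(t)=\mathbb E_Q\log R_t .$$

Let $\mathbf Q$ be the conditional law of $\mathbf X_0$ given $\mathbf X_{-\infty}^{-1}$. We verify in Section 7 that for each $\lambda>0$

$$\lim_{n\to\infty}\frac1n\log S_{n,\lambda}=W(\lambda):=\mathbb E\,F_{\mathbf Q}(1/\lambda)\qquad\text{a.s.}\tag{3.1}$$

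### 3.3 Why one expects a single peak: a heuristic

Along the efficient frontier $\mu'\ge0$ and $v'=t\mu'$. If $F_Q$ is replaced by its approximation $\mu-1-v/2$, its derivative becomes $(1-t/2)\mu'$. This is nonnegative for $t<2$ and nonpositive for $t>2$, whatever $Q$ is. Averaging over $\mathbf Q$ suggests that $W$ rises until $\lambda=1/2$ and falls afterwards. Sections 4 and 5 show that this shape is not forced, and Section 6 shows what remains of the heuristic.

## 4 Growth curves for a fixed number of assets

Derivatives of locally Lipschitz functions are understood almost everywhere. If $g$ has locally bounded variation on $(0,\infty)$, then $|dg|$ denotes the total variation measure of its distributional derivative.

**Theorem 4.1** *Let $d\ge2$ and $f:(0,\infty)\to\mathbb R$. The following are equivalent.*

*(i) The function $f$ is the growth curve of a market of $d$ assets satisfying (2.1) for some $a\in(0,1)$.*

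*(ii) For every $a\in(0,1)$ and all sufficiently small $\varepsilon>0$, the function $\varepsilon f$ is the growth curve of a market of $d$ assets satisfying (2.1) with this $a$.*

*(iii) The function $f$ is bounded and locally Lipschitz, $f'$ has locally bounded variation, and*

$$\int_0^\infty\min(\lambda,1)\,|df'(\lambda)|<\infty,\qquad \operatorname*{ess\,sup}_{\lambda>0}\ \lambda^2f'(\lambda)<\infty .\tag{4.1}$$

*The markets in (i) and (ii) can be taken to be first order Markov chains.*

**Remark 4.2** On a bounded range $(0,L]$, the growth curves are exactly the restrictions of differences of two bounded convex functions on $(0,\infty)$. Indeed, if $f$ satisfies (iii), then $g(\lambda)=f(\min(\lambda,L))$ satisfies $\int r\,|dg'(r)|<\infty$ and

$$g(\lambda)=f(L)+\int(r-\lambda)_+\,dg'(r).$$

Conversely, such a difference satisfies (iii) once it is made constant beyond $L$. In particular, every finite table of growth rates is produced by some pair of stocks.

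**Remark 4.3** The second condition in (4.1) is one-sided. For instance, $(1+\lambda)^{-1/2}$ is a growth curve, while $-(1+\lambda)^{-1/2}$ is not. At large $\lambda$, further caution can keep costing growth for a long time, but it can gain only $O(1/\lambda)$.

## 5 Growth curves for arbitrarily many assets

Now fix $a$ and ask which restrictions hold uniformly in $d$. Say that a locally Lipschitz function $f:(0,\infty)\to\mathbb R$ has *size at most $K$* if

$$-K\max(1,\lambda^{-1})\le f'(\lambda)\le K\min(\lambda^{-1},\lambda^{-2}),\tag{5.1}$$

$$\int_0^1\lambda f'(\lambda)^2\,d\lambda\le K^2,\tag{5.2}$$

$$\sum_{i=1}^N\big(f(\lambda_i)-f(\lambda_{i-1})\big)^2\le K^2\quad\text{for all }N\text{ and }0<\lambda_0<\dots<\lambda_N.\tag{5.3}$$

**Theorem 5.1** *For every $a\in(0,1)$ there are constants $0<c_a\le C_a<\infty$ with the following properties.*

*(i) The growth curve of any market satisfying (2.1), with any number of assets, has size at most $C_a$. So has any pointwise limit of such curves.*

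*(ii) If $f$ has size at most $c_a$, then there is a constant $w$ such that, for every nonempty finite set $\Lambda\subset(0,\infty)$, some market satisfying (2.1) has $W=f+w$ on $\Lambda$. This market is i.i.d., with $|\Lambda|$ assets and three equally likely market vectors. Moreover, $f+w$ is a uniform limit of the growth curves of such markets.*

**Remark 5.2** For $0<\varepsilon\le c_a$, the largest possible number of alternating rises and falls of height at least $\varepsilon$ lies between $\lfloor c_a^2/\varepsilon^2\rfloor$ and $C_a^2/\varepsilon^2$. The upper bound is (5.3). For the lower bound, apply (ii) to a sawtooth in $\log\lambda$ inside $(0,1]$, with pieces of length $1$ and height $\varepsilon$.

**Remark 5.3** The two theorems describe different classes. With $s=\max(0,\log(1/\lambda))$, the function $(\sin s)/(1+s)$ has finite size and infinite total variation. Every actual growth curve has finite total variation, by Lemma 7.3.

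**Remark 5.4** In the markets of (ii), each kernel-based Markowitz-type expert of [14, (5.3)] also has growth rate $W(\lambda)$. There are finitely many windows of a given length. For each of them, the empirical law of the market vectors following its matches converges almost surely to the law of $\mathbf X_0$. By Lemma 7.2(d), the expert's returns at the three market vectors converge to those of the Markowitz-type portfolio.

## 6 Departure from a single peak for small price movements

The heuristic of Section 3.3 asserts that $(2\lambda-1)W'(\lambda)\le0$. Away from $\lambda=1/2$ it can fail only at the fourth order in $1-a$.

**Theorem 6.1** *In any market satisfying (2.1), at every point where $W$ is differentiable,*

$$W'(\lambda)\le\frac{(1-a)^4}{16\lambda(2a^3\lambda-1)}\quad\text{if }\lambda>\frac1{2a^3},\qquad\quad W'(\lambda)\ge-\frac{(1-a)^4}{16a\lambda(a^3-2\lambda)}\quad\text{if }\lambda<\frac{a^3}2 .$$

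*For each fixed $\lambda\ne1/2$, the supremum of $\lambda(2\lambda-1)W'(\lambda)$ over all such markets with $W$ differentiable at $\lambda$ is*

$$(1+o(1))\,\frac{(1-a)^4}{16}\qquad(a\to1).$$

*I.i.d. markets of two assets attain this asymptotic value.*

## 7 Proofs

We write $\|\cdot\|$ for the $L^2$ norm of a random variable, $\|\cdot\|_1$ for the norm of $L^1(0,\infty)$, and $\Delta$ for the increment between two tolerances $t<t'$. The value of $C$ may change from line to line. We begin with Breiman's ergodic theorem and two lemmas on the efficient frontier.

**Lemma 7.1** (Breiman [5]) *Let $\xi$ be a stationary and ergodic process with shift $T$. If $g_n(\xi)\to g(\xi)$ a.s. and $\mathbb E\sup_n|g_n(\xi)|<\infty$, then $n^{-1}\sum_{i=1}^ng_i(T^i\xi)\to\mathbb Eg(\xi)$ a.s.*

The next lemma collects standard facts of parametric quadratic programming. Part (b) goes back to [12].

**Lemma 7.2** *Let $Q$ be a law on $[a,1/a]^d$, and let $\sigma=(1/a-a)/2$.*

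*(a) A portfolio return $R^*$ is optimal at $t$ if and only if*

$$\operatorname{Var}(R-R^*)\le(t\,\mathbb ER^*-\operatorname{Var}R^*)-(t\,\mathbb ER-\operatorname{Var}R)\tag{7.1}$$

*for the return $R$ of each asset, and then (7.1) holds for every portfolio return. The optimal return $R_t$ is unique.*

*(b) The half-line $(0,\infty)$ splits into at most $2^d$ intervals on each of which $t\mapsto R_t$ is affine.*

*(c) For $t<t'$,*

$$\|\Delta U\|^2\le\Delta v-t\,\Delta\mu,\qquad\|\Delta U\|^2\le t'\Delta\mu-\Delta v.\tag{7.2}$$

*The map $t\mapsto R_t$ is continuous, $\mu$ and $v$ are nondecreasing, and away from the breakpoints*

$$v'=t\mu',\qquad\|U'\|^2\le\mu'/2,\qquad\mu'\le2\sigma^2/t^2.\tag{7.3}$$

*(d) Suppose that laws $Q_n$ on $[a,1/a]^d$ converge weakly to $Q$, and that $\mathbf b_n$ is optimal at $t$ for $Q_n$. Then every limit point of $\mathbf b_n$ is optimal for $Q$, and $F_{Q_n}(t)\to F_Q(t)$.*

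**Proof.** (a) Inequality (7.1) is the first order condition

$$t\,\mathbb E(R-R^*)\le2\operatorname{Cov}(R-R^*,R^*)$$

of a concave problem, and this condition is affine in $R$. By (7.1), two optimal returns differ by a constant. The constant is zero because their objective values agree.

(b) For a nonempty set $J$ of assets, consider the pairs $(t,\mathbf b)$ such that $\mathbf b$ is supported in $J$ and every $j\in J$ maximizes $t\,\mathbb EX^{(j)}-2\operatorname{Cov}(X^{(j)},\langle\mathbf b,\mathbf X\rangle)$ among all assets. They form a convex set, and in each pair $\mathbf b$ is optimal at $t$. By uniqueness, $R_t$ is affine on the projection of this set to the $t$-axis. These projections are intervals and cover $(0,\infty)$.

(c) Applying (7.1) at $t$ and at $t'$ gives (7.2). The sum of the two inequalities is $2\|\Delta U\|^2\le(t'-t)\Delta\mu$. Hence $\Delta\mu\ge0$ and $t\Delta\mu\le\Delta v\le t'\Delta\mu$. Since $\|U_t\|\le\sigma$, we also have $t\Delta\mu\le\Delta v\le2\sigma\|\Delta U\|$. It follows that

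$$\|\Delta U\|\le\sigma(t'-t)/t,\qquad\Delta\mu\le2\sigma^2(t'-t)/t^2.$$

This proves continuity, and letting $t'\downarrow t$ gives (7.3).

(d) The objective and $\mathbb E_Q\log\langle\mathbf b,\mathbf X\rangle$ are jointly continuous in $(Q,\mathbf b)$. Now use the compactness of $\Delta_d$ and the uniqueness of $R_t$. ∎

**Proof of (3.1).** By martingale convergence, the conditional law of $\mathbf X_0$ given $\mathbf X_{-n+1}^{-1}$ converges weakly to $\mathbf Q$ almost surely. By Lemmas 7.2(d) and 7.1, the averages of the conditional expected log-returns converge to $W(\lambda)$. These averages differ from $n^{-1}\log S_{n,\lambda}$ by an average of bounded martingale differences, which tends to zero almost surely. ∎

**Lemma 7.3** *Let $F=\int F_Q\,\pi(dQ)$, where $\pi$ is a probability measure on the laws on $[a,1/a]^d$. Then $F$ is locally Lipschitz and, with $C$ depending only on $a$,*

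$$-\frac C{1+t}\le F'(t)\le C\Big(\frac1t+\frac1{t^2}\Big),\qquad\int_1^\infty tF'(t)^2dt\le C,\qquad\sum(\Delta F)^2\le C,\tag{7.4}$$

*where the sum is along any finite increasing sequence. Furthermore,*

$$\|F'\|_1+\int_0^\infty\min(t,t^2)\,|dF'(t)|\le C\,2^d.\tag{7.5}$$

**Proof.** All the bounds pass to mixtures by Fubini's theorem and convexity, so let $F=F_Q$. We have

$$F'=\mu'\,\mathbb E(1/R_t)+\operatorname{Cov}(U',1/R_t).$$

Since $1/R_t\in[a,1/a]$, (7.3) gives

$$a\mu'-\sigma\sqrt{\mu'/2}\le F'\le\mu'/a+\sigma\sqrt{\mu'/2}.$$

The left side is at least $-\sigma^2/(8a)$, and also at least $-\sigma^2/t$. Together with $\mu'\le2\sigma^2/t^2$ this proves the first bound in (7.4). For $t\ge1$ we get $tF'^2\le Ct\mu'=Cv'$, which proves the second. The third follows from

$$|\Delta F|\le\|\Delta R\|/a\le(\Delta\mu+\sqrt{\Delta v})/a,$$

because $\mu$ and $v$ are bounded and monotone.

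On each interval of Lemma 7.2(b) the function $F$ is concave, so its variation there is at most $4\log(1/a)$. The weight $h(t)=\min(t,t^2)$ satisfies $0\le h'\le2$ and $h|F'|\le C$. On the interior of such an interval, integration by parts gives

$$\int h\,|dF'|=-\int h\,dF'\le2C+2\int|F'|\,dt.$$

Each breakpoint contributes at most $2C$. This proves (7.5). ∎

For the construction in Theorem 4.1 we need three lemmas on pairs of assets. Let $Z$ be a random variable that is bounded away from $0$ and $\infty$ and takes at least three values. Write $v_Z$ for its variance. The regression of $1/Z$ on $Z$ reads

$$1/Z=A-B(Z-\mathbb EZ)+\Gamma e,\tag{7.6}$$

where $e$ is a function of $Z$ with mean $0$ and variance $1$, uncorrelated with $Z$. Here $\Gamma>0$, because $1/x$ is strictly convex.

**Lemma 7.4** *Let $I=(t_0,t_1)$ with $0\le t_0<t_1<\infty$, and let $M>0$ satisfy $t_0^2M\le2v_Z$. For either sign put*

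$$Y=M+\frac{t_0M}{2v_Z}(Z-\mathbb EZ)\pm\Big(\frac M2-\frac{t_0^2M^2}{4v_Z}\Big)^{1/2}e .$$

*Suppose that $Z+|I|Y$ is positive and bounded away from $0$, and let $Q$ be the law of $(Z,Z+|I|Y)$. Then $F_Q(0+)=\mathbb E\log Z$, and $F_Q'=0$ outside $\bar I$. On $I$, the derivative*

$$F_Q'(t)=\mathbb E\,\frac Y{Z+(t-t_0)Y}$$

*is decreasing, and its limit at $t_0$ is*

$$\mathbb E\frac YZ=M\Big(A-\frac{t_0B}2\Big)\pm\Gamma\Big(\frac M2-\frac{t_0^2M^2}{4v_Z}\Big)^{1/2}.\tag{7.7}$$

**Proof.** We have $\mathbb EY=M$, $\operatorname{Cov}(Z,Y)=t_0M/2$ and $\operatorname{Var}Y=M/2$. The portfolio returns are $Z+sY$ with $0\le s\le|I|$. Up to a term free of $s$, the objective is $M\big((t-t_0)s-s^2/2\big)$. Its maximizer is $t-t_0$ truncated to $[0,|I|]$. The assertions follow from this and (7.6). ∎

Let $z=\operatorname{ess\,inf}Z$. For $\kappa\in(0,1)$, call $Z$ a *$\kappa$-base* if

$$Z\le1/\kappa,\qquad v_Z\ge\kappa,\qquad z\Gamma\ge\kappa .$$

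For a $\kappa$-base,

$$\kappa^2/z\le A\le1/z,\qquad|B|\le A/\kappa^2,\qquad|e|\le C,\tag{7.8}$$

with $C$ depending only on $\kappa$. The lower bound on $A$ follows from $\Gamma^2\le\mathbb EZ^{-2}\le A/z$. The bound on $B$ follows from $Bv_Z=-\mathbb E\{(Z-\mathbb EZ)/Z\}$, and the bound on $e$ then follows from (7.6).

Let $I=(t_0,t_1)$ and $S\ne0$. Call $(I,S)$ *$\delta$-admissible* if $|S||I|\le\delta$ and one of the following holds:

$$\text{(I)}\quad z|S|(1+t_1)\le\delta;\qquad\qquad\text{(II)}\quad S>0,\quad t_1\le\kappa^2,\quad zSt_1^2\le\delta .$$

This property passes to subintervals of $I$.

**Lemma 7.5** *There are $\delta_0>0$ and $C$, depending only on $\kappa$ and with $C\delta_0\le1/2$, such that the following holds. Let $Z$ be a $\kappa$-base, let $\delta\le\delta_0$, and let $(I,S)$ be $\delta$-admissible. Then*

$$S\,\mathbb 1_I=\int F_Q'\,\pi(dQ)\quad\text{a.e.}$$

*for a positive measure $\pi$ of mass at most $2$, carried by laws from Lemma 7.4 whose second asset lies between $(1-C\delta)Z$ and $(1+C\delta)Z$.*

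**Proof.** We first choose $M$ and the sign so that

$$\mathbb E(Y/Z)=\tfrac34S\,(1+O(\delta)),\qquad|Y|\le Cz|S|.\tag{7.9}$$

In case (I), take the sign of $S$ and $M=9S^2/(8\Gamma^2)$. Then $\sqrt M\le Cz|S|\le C\delta/(1+t_0)$. The second term of (7.7) is $\frac34S(1+O(\delta^2))$. By (7.8), the first is $O(zS^2(1+t_0))=O(\delta|S|)$. Also $|Y|\le C((1+t_0)M+\sqrt M)\le Cz|S|$.

In case (II), take the plus sign. By (7.8), $A-t_0B/2\ge\kappa^2/(2z)$. Put $M_1=2zS/\kappa^2$. For $M\le M_1$ and small $\delta$ we have $t_0^2M\le v_Z$, so

$$\mathbb E(Y/Z)\ge\frac{\kappa^2M}{2z}+\frac{\Gamma\sqrt M}2 .$$

Expression (7.7) is continuous in $M$, vanishes at $0$, and is at least $S$ at $M_1$. Let $M$ be the least value at which it equals $3S/4$. Then both $M$ and $\sqrt M$ are at most $CzS$, which gives (7.9).

In both cases $|I||Y|/Z\le C\delta$, and therefore $F_Q'=\frac34S(1+O(\delta))$ on $I$. For small $\delta_0$, the function $1-F_Q'/S$ is thus monotone on $I$ with values in $[0,1/2]$. Its strict superlevel sets $I_h$ are subintervals of $I$, possibly empty, and

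$$S\,\mathbb 1_I=F_Q'+\int_0^{1/2}S\,\mathbb 1_{I_h}\,dh\quad\text{a.e.}$$

Each nonempty $(I_h,S)$ is admissible, and all our choices are Borel functions of $(I,S)$. We may therefore substitute the identity into itself, as in the usual proof of the open mapping theorem. After $n$ steps the laws used have total mass at most $1+\frac12+\dots+2^{1-n}$, and the remainder is bounded by $2^{-n}|S|$. Let $n\to\infty$. ∎

Let $\mathcal P$ be the class of integrable functions $P$ on $(0,\infty)$ that are bounded below, have locally bounded variation, and satisfy $\int\min(t,t^2)\,|dP|<\infty$.

**Lemma 7.6** *For $P\in\mathcal P$ and $\kappa\in(0,1)$ there is $C_P<\infty$, depending only on $P$ and $\kappa$, with the following property. For every $\kappa$-base $Z$ and every $\delta\le\delta_0$, we have $P=\int F_Q'\,\pi(dQ)$ a.e., where $\pi$ is a positive measure on laws as in Lemma 7.5, of mass at most*

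$$\big(4\|P\|_1+2zC_P\big)/\delta .$$

**Proof.** Assume $P\ne0$. Choose $K>0$ with $P\ge-K$, and choose $0<\tau\le\kappa^2$ with $2K\tau\le\|P\|_1$. Put

$$P_1=(P+K)\mathbb 1_{(0,\tau]}\ge0,\qquad P_2=P-P_1.$$

Then $\|P_1\|_1+\|P_2\|_1\le2\|P\|_1$. Since $P_2$ is constant on $(0,\tau]$,

$$C_P:=\int t^2\,|dP_1|+\int(1+t)\,|dP_2|<\infty .$$

We use the coarea formula in dimension one [3, Theorem 3.40]. If $g\ge0$ has locally bounded variation, then for almost every $h>0$ the set $\{g>h\}$ is, up to a null set, a locally finite union of separated intervals, and

$$g=\int_0^\infty\mathbb 1_{\{g>h\}}\,dh,\qquad|dg|=\int_0^\infty|d\mathbb 1_{\{g>h\}}|\,dh.$$

Apply this to $P_1$ and to the positive and negative parts of $P_2$. All the intervals are bounded, because these functions are integrable.

For an interval $I$ coming from $P_1$, use Lemma 7.5 with $S=\delta/(|I|+zt_1^2)$, which is case (II). For one coming from $P_2$, use $S=\pm\delta/(|I|+z(1+t_1))$, which is case (I). This represents $\pm\mathbb 1_I$ with mass at most $2/|S|$. Sum over the intervals and integrate over $h$. The total mass is at most $(2/\delta)(\|P_1\|_1+\|P_2\|_1+zC_P)$. ∎

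**Proof of Theorem 4.1.** Put $F(t)=f(1/t)$. We first check that (iii) holds if and only if $F$ is locally Lipschitz and $F'\in\mathcal P$.

Under (iii), $f'$ is integrable. On $(0,1)$ this follows from the first condition of (4.1) and Fubini's theorem. On $(1,\infty)$ it follows from $f'\le C\lambda^{-2}$ and the boundedness of $f$. Next, $F'(t)=-\lambda^2f'(\lambda)$ and $\|F'\|_1=\|f'\|_1$. By the product rule, the measures $\min(t,t^2)|dF'|$ and $\min(\lambda,1)|df'|$ differ, after the change of variable, by at most $2|f'|\,d\lambda$. This proves the equivalence.

By (3.1) and Lemma 7.3, each of (i) and (ii) now implies (iii). For the converses it suffices to treat $d=2$, since assets can be duplicated.

*From mixtures to markets.* Let $\zeta$ be uniform on $[0,1)$, and let $c$ be an independent fair coin. Suppose that $Q_\theta$ is the law of $\mathbf x(\theta,\zeta,c)\in[a,1/a]^2$, where $\mathbf x$ is Borel. Suppose also that $\zeta$ can be computed from $\mathbf x(\theta,\zeta,c)$ without knowing $\theta$. Given a probability law $\pi$ for $\theta$ on a standard Borel space, choose a Borel map $\psi$ such that $\psi(\zeta)$ has law $\pi$. With i.i.d. copies $(\zeta_n,c_n)$, set

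$$\mathbf X_n=\mathbf x(\psi(\zeta_{n-1}),\zeta_n,c_n).$$

This process is stationary and ergodic. Its conditional law given the past is $Q_{\psi(\zeta_{n-1})}$, which is a function of $\mathbf X_{n-1}$. Hence it is a Markov market with growth curve $\int F_{Q_\theta}(1/\lambda)\,\pi(d\theta)$. It remains to produce suitable mixtures.

*(iii) implies (ii).* Let $\beta=\log(1/a)$ and

$$Z=\exp\big(\varepsilon F(0+)+\beta(\zeta-\tfrac12)\big).$$

For $\varepsilon|F(0+)|\le\beta/4$, these variables lie in $[a^{3/4},a^{-3/4}]$ and are $\kappa$-bases for a common $\kappa$. Fix $\delta$ so small that the pairs of Lemma 7.5 satisfy (2.1). Apply Lemma 7.6 to $F'$ and multiply the measure by $\varepsilon$. For small $\varepsilon$ its mass is at most $1$, and we put the remaining mass on the pair $(Z,Z)$.

The resulting mixture has derivative $\varepsilon F'$, and its limit at $0$ is $\mathbb E\log Z=\varepsilon F(0+)$. So it equals $\varepsilon F$. The first asset determines $\zeta$, as required.

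*(iii) implies (i).* We use at most a third of the probability to approximate $F'$ in $L^1$, at most another third to correct the error exactly, and the rest to adjust the additive constant.

Let $E$ be the event that the coin shows heads. For $\eta$ a negative integer power of $2$, put

$$Z_\eta=\eta2^\zeta\ \text{ on }E,\qquad Z_\eta=2^\zeta\ \text{ off }E.$$

Then $\zeta$ is the fractional part of $\log_2Z_\eta$, and $z=\eta$. As $\eta\to0$, the pair $(Z_\eta,\eta/Z_\eta)$ converges uniformly to $(2^\zeta\mathbb 1_{E^c},2^{-\zeta}\mathbb 1_E)$. The second limit is not an affine function of the first. Hence all $Z_\eta$ with small $\eta$ are $\kappa$-bases for one absolute $\kappa$. Fix the corresponding $\delta=\delta_0$.

Choose a compact interval $T\subset(0,\infty)$ such that $P_0=F'\mathbb 1_T$ satisfies $\|F'-P_0\|_1\le\delta/48$. Let $V=\|P_0\|_1$. If $V=0$, set $\pi_1=0$ below. Otherwise fix $\ell>0$. For $\tau\in T$ and either sign, consider the pair $(Z_\eta,Z_\eta+D)$, where

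$$D=(\exp(\pm6V)-1)Z_\eta\ \text{ on }E,\qquad D=\alpha_0+\alpha_1Z_\eta\ \text{ off }E.$$

We choose $\alpha_0,\alpha_1$ to solve

$$\mathbb ED=2\operatorname{Var}D/\ell,\qquad\operatorname{Cov}(Z_\eta,D)=\tau\operatorname{Var}D/\ell.\tag{7.10}$$

These equations are polynomial in $(\alpha_0,\alpha_1,\eta,\tau)$ and hold at $\alpha_0=\alpha_1=\eta=0$. There the right sides have zero derivative in $(\alpha_0,\alpha_1)$. The left sides form an invertible linear map: if both vanish, then $\mathbb ED^2=\mathbb E\{D(\alpha_0+\alpha_1Z_0)\}=0$, and so $\alpha_0=\alpha_1=0$. For small $\eta$, the implicit function theorem gives solutions that are continuous in $\tau$ and are $O(\eta)$ uniformly on $T$.

We have $\operatorname{Var}D>0$. By (7.10), the optimal weight of the second asset is $b(t)=(t-\tau)/\ell$ truncated to $[0,1]$. Up to a constant, the contribution of $E$ to $F_Q(t)$ is

$$\tfrac12\log\big(1+(\exp(\pm6V)-1)\,b(t)\big).$$

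The contribution of $E^c$ has total variation $O(\eta)$. Consequently

$$F_Q'=\pm3Vk_\pm(\cdot-\tau)+O(\eta)\quad\text{in }L^1,$$

where $k_+$ and $k_-$ are probability densities on $(0,\ell)$ that do not depend on $\tau$ or $\eta$.

Let $\pi_1$ mix these pairs with density $|P_0(\tau)|/(3V)$, using the sign of $P_0(\tau)$. Its mass is $1/3$, and

$$\int F_Q'\,d\pi_1=(P_0)_+*k_+-(P_0)_-*k_-+O(\eta)\quad\text{in }L^1 .$$

Translation is continuous in $L^1$. Taking first $\ell$ and then $\eta$ small, we obtain

$$\|P\|_1\le\delta/24,\qquad\text{where }P=F'-\int F_Q'\,d\pi_1 .$$

The subtracted function vanishes outside a compact subset of $(0,\infty)$. By Lemma 7.3 it is bounded and has bounded variation. Thus $P\in\mathcal P$.

Apply Lemma 7.6 to $P$ with a new base $Z_{\eta'}$, where $\eta'$ is so small that $2\eta'C_P\le\delta/6$. This gives a measure $\pi_2$ of mass at most $1/3$ such that $\int F_Q\,d(\pi_1+\pi_2)$ differs from $F$ by a constant.

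At least a third of the probability is left. Divide it between the pairs $(2^{\zeta+j},2^{\zeta+j})$ and $(2^{\zeta-j},2^{\zeta-j})$, whose curves are the constants $(\frac12\pm j)\log2$. For a large integer $j$, a suitable division cancels the constant. All the pairs used take values in one compact subset of $(0,\infty)^2$. In each of them, $\zeta$ is the fractional part of the binary logarithm of the first asset. This completes the proof. ∎

The proof of Theorem 5.1 needs one more lemma.

**Lemma 7.7** *Let $G$ be Lipschitz on $[0,\infty)$, with $|G'|\le1$, $\int G'^2\le1$, and $\sum(\Delta G)^2\le1$ along every finite increasing sequence. Then there is a function $q$ with $0\le q\le2$ and $\int q\le C$, for an absolute constant $C$, such that for all $s<s'$*

$$(G(s')-G(s))^2\le24\int_s^{s'}\min(r-s,\,s'-r,\,1)\,q(r)\,dr.\tag{7.11}$$

**Proof.** Let $g(r)$ be the supremum of the averages of $|G'|$ over intervals containing $r$. Then $g\le1$, and the Hardy–Littlewood maximal theorem [16, Chapter I] gives $\int g^2\le C\int G'^2$.

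For integers $k\ge0$, let $\omega(k)\le1$ be the supremum of $\sum(\Delta G)^2$ over partitions of $[0,k]$. Put

$$q(r)=g(r)^2+\omega(k+1)-\omega(k)\qquad\text{for }k\le r<k+1.$$

If $s'-s\le4$, then $g\ge|G(s')-G(s)|/(s'-s)$ on $(s,s')$, and the weight in (7.11) has integral at least $(s'-s)^2/8$. This gives (7.11) with $8$ in place of $24$.

If $s'-s>4$, choose integers $i\in[s+1,s+2)$ and $j\in(s'-2,s'-1]$. Then $i<j$ and

$$(G(j)-G(i))^2\le\omega(j)-\omega(i)\le\int_i^jq,$$

while the weight equals $1$ on $[i,j]$. Apply the first case to $[s,i]$ and $[j,s']$, and use $(x_1+x_2+x_3)^2\le3(x_1^2+x_2^2+x_3^2)$. ∎

**Proof of Theorem 5.1.** For growth curves, part (i) is (7.4) written in the variable $\lambda$. Conditions (5.1) and (5.3) pass to pointwise limits, and so does (5.2) by weak compactness in $L^2$.

For (ii), we construct one asset for each tolerance and check that it is optimal at that tolerance. The idea of verifying prescribed choices through pairwise inequalities is that of revealed preference theory [1].

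Write $f(1/t)=\delta F(t)$, where $\delta=c_a$ will be small. All constants below depend only on $a$. The hypotheses say that

$$-\min(1,t^{-1})\le F'(t)\le\max(t^{-1},t^{-2}),$$

that the oscillation of $F$ is at most $1$, and that $G(s)=F(e^s)$ satisfies the assumptions of Lemma 7.7. In particular $\int_0^1|F'|\le3$. After adding a constant we may assume that $F(0+)=0$.

On three equally likely states $i=0,1,2$, consider the returns

$$R(\mu,v,\varphi)=\mu+\sqrt{2v}\,\cos(\varphi+2\pi i/3).$$

Such a return has mean $\mu$, variance $v$ and expected logarithm

$$\Phi(\mu,v,\varphi)=\tfrac13\log\Big(\mu^3-\tfrac32\mu v+\tfrac1{\sqrt2}v^{3/2}\cos3\varphi\Big).$$

At $p_0=(1,(1-a)^2/8,-\pi/6)$ its values lie in $(a,1/a)$. At this point the partial derivatives satisfy $\Phi_\varphi>0$ and $\Phi_\mu+t\Phi_v>0$ for $0\le t\le1$. Fix a small closed box around $p_0$ on which $v>0$, the returns satisfy (2.1), and both expressions are at least some $\gamma>0$.

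We construct a path $p(t)=(\mu(t),v(t),\varphi(t))$ in this box, with $p(0)=p_0$, such that

$$\mu'=m\ge0,\qquad v'=tm,\qquad\Phi(p(t))=\Phi(p_0)+\delta F(t).\tag{7.12}$$

On $[0,1]$, solve the first two equations together with

$$\varphi'=-\frac{2\delta}\gamma,\qquad m=\delta\,\frac{F'(t)+2\Phi_\varphi/\gamma}{\Phi_\mu+t\Phi_v}.$$

In the box we have $\delta/C\le m\le C\delta(1+|F'|)$. By Carathéodory's existence theorem, for small $\delta$ there is a solution on $[0,1]$ that stays within $C\delta$ of $p_0$. The chain rule gives the third equation of (7.12).

For $t>1$, put $m(t)=\delta q(\log t)/t^2$, with $q$ from Lemma 7.7. Then $\mu$ and $v$ stay within $C\delta$ of their initial values. Since $\Phi_\varphi\ge\gamma$ and $|F|\le1$, the third equation of (7.12) determines $\varphi(t)$ uniquely in the box. As $\Delta\mu\le\Delta v$ in this range,

$$|\Delta\varphi|\le C(\delta|\Delta F|+\Delta v)\qquad\text{for }1\le t<t'.\tag{7.13}$$

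For $0<t<t'$ define

$$H(t,t')=\min\Big\{\int_t^{t'}(\tau-t)m(\tau)\,d\tau,\ \int_t^{t'}(t'-\tau)m(\tau)\,d\tau\Big\}=\min\{\Delta v-t\Delta\mu,\ t'\Delta\mu-\Delta v\}.$$

This quantity does not decrease when the interval is enlarged. We claim that

$$(\Delta v)^2+(\Delta\varphi)^2\le C\delta\,H(t,t').\tag{7.14}$$

Let $b=C\delta$ be a common bound for $t^2m(t)$ and $\int_0^\infty tm\,dt$. Then $v(\tau)-v(t)\le b\min(1,\log(\tau/t))$ for $\tau>t$. Using $1-e^{-x}\ge\min(x,1)/2$ and $e^x-1\ge x$, we obtain

$$\int_t^{t'}\Big(1-\frac t\tau\Big)dv(\tau)\ge\frac{(\Delta v)^2}{4b},\qquad\int_t^{t'}\Big(\frac{t'}\tau-1\Big)dv(\tau)\ge\frac{(\Delta v)^2}{2b}.$$

These are the two integrals defining $H$, so (7.14) holds for $\Delta v$.

If $t'\le1$, then $H\ge\delta(t'-t)^2/C$ and $|\Delta\varphi|=2\delta(t'-t)/\gamma$, which gives the bound for $\Delta\varphi$. If $t=e^s\ge1$ and $t'=e^{s'}$, the two integrals are

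$$\delta\int_s^{s'}(1-e^{s-r})q(r)\,dr\qquad\text{and}\qquad\delta\int_s^{s'}(e^{s'-r}-1)q(r)\,dr.$$

Then (7.11) gives $\delta(\Delta F)^2\le48H$, and (7.13) gives the bound. If $t<1<t'$, split the interval at $1$. This proves (7.14).

Let $U_t=R(p(t))-\mu(t)$. For small $\delta$, (7.14) yields

$$\|\Delta U\|^2\le C\big((\Delta v)^2+(\Delta\varphi)^2\big)\le H(t,t').$$

These are the inequalities (7.2). They say that $R^*=R(p(t))$ satisfies (7.1) at $t$ against every return on the path.

Take the i.i.d. market with assets $R(p(1/\lambda))$, $\lambda\in\Lambda$. By Lemma 7.2(a), each asset is optimal at its own $\lambda$. By (7.12), $W-f$ is constant on $\Lambda$, with a value $w$ that does not depend on $\Lambda$.

Finally, the two extreme assets have the smallest and the largest mean. By Lemma 7.2(c), $W$ is therefore constant to the left of $\min\Lambda$ and to the right of $\max\Lambda$. By (5.3), $f$ has limits at $0$ and $\infty$. Both $W$ and $f$ satisfy (5.1) with a constant independent of $\Lambda$. Hence $W$ is uniformly close to $f+w$ when $\Lambda$ is a fine grid in a large compact interval. ∎

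**Proof of Theorem 6.1.** Fix $Q$ and a tolerance $t$ that is not a breakpoint. Use the regression (7.6) with $Z=R_t$, now allowing $\Gamma=0$, and taking $B=1$ if $R_t$ is constant.

We have $A\in[a,1/a]$. If $R_t$ is not constant and $\tilde R$ is an independent copy of it, then

$$B=\frac{\mathbb E\{(R_t-\tilde R)^2/(R_t\tilde R)\}}{\mathbb E(R_t-\tilde R)^2}\in[a^2,a^{-2}].$$

On $[a,1/a]$ the function $x+1/x$ has oscillation $(1-a)^2/a$. Hence $\Gamma\le(1-a)^2/(2a)$.

Put $k=A-tB/2$. By (7.3), $2\,\mathbb E(U_tU_t')=t\mu'$, and therefore

$$|F_Q'(t)-k\mu'|\le\Gamma\sqrt{\mu'/2}.$$

Optimizing over $\mu'\ge0$ gives

$$F_Q'\ge-\frac{\Gamma^2}{8k}\quad\text{if }k>0,\qquad F_Q'\le\frac{\Gamma^2}{8|k|}\quad\text{if }k<0.$$

Now insert the bound on $\Gamma$ and the inequalities

$$a-\frac t{2a^2}\le k\le\frac1a-\frac{ta^2}2,$$

multiply by $-t^2$, and average over $\mathbf Q$. This proves the two bounds for almost every $\lambda$. Their right sides are continuous and $W$ is locally Lipschitz, so they hold wherever $W$ is differentiable. They imply the asymptotic upper bound.

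For sharpness, fix $t=1/\lambda\ne2$ and put $x=a(1-a)$. Let $Z$ take the values $1-x$, $1$, $1+x$ with probabilities $1/4$, $1/2$, $1/4$. These values lie in $(a,1/a)$. As $a\to1$,

$$A\to1,\qquad B\to1,\qquad v_Z=x^2/2,\qquad\Gamma=(1+o(1))\,x^2/2.$$

Thus $k=A-tB/2\to1-t/2\ne0$.

Apply Lemma 7.4 with $M=\Gamma^2/(8k^2)$, with the sign opposite to that of $k$, and with an interval $I$ containing $t$. For each $a$, take $I$ so short that the pair satisfies (2.1) and that $F_Q'(t)$ is within $x^5$ of expression (7.7) evaluated at $t_0=t$. Since $M/v_Z\to0$,

$$F_Q'(t)=\frac{\Gamma^2}{8k}-(1+o(1))\frac{\Gamma^2}{4k}=-(1+o(1))\frac{\Gamma^2}{8k}.$$

In the i.i.d. market with law $Q$ we obtain

$$\lambda(2\lambda-1)W'(\lambda)=-(2-t)F_Q'(t)=(1+o(1))\frac{\Gamma^2}4=(1+o(1))\frac{(1-a)^4}{16}.$$

This completes the proof. ∎
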